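# Exploration Bonus for Near-Minimax Regret in Arbitrary Finite Classes of Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the infinite-horizon undiscounted setting, exploration bonuses have been designed for one family of Markov Decision Processes (MDPs) at a time. We show that a single bonus is near-optimal for *every* finite class of MDPs. We first introduce UEB, which learns from one trajectory by planning in an estimated MDP with a count-based bonus. On any class of $N$ MDPs with discrete or continuous states, its regret is within a factor $\log N\cdot\log T$ (up to $\log\log T$) of the *minimax regret of that class*. No assumption on span, diameter, mixing or structure is needed. As a consequence, the value of a planning problem characterizes the minimax regret up to the same factor. We then give an implementable variant, AUEB. On explicit inputs of size $n$, it runs in quasi-polynomial time and is within a factor $O(\log^3 n)$ of the minimax regret. We prove that the exponent 3 is optimal unless NP has randomized quasi-polynomial time algorithms.

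## 1 Introduction

A reinforcement learning agent has to decide how much reward to give up for information. An *exploration bonus* turns this decision into a planning problem: the agent solves one estimated MDP in which uncertainty is rewarded. Qian et al. [1] brought this approach to the average reward setting by combining a bonus with the span truncation of [2], for finite and for Hölder continuous MDPs. Finite MDPs are now well understood [3, 4], and regret bounds are known under smoothness [5, 6] and eluder-type conditions [7]. These are *sufficient* conditions. They do not tell us the optimal regret of a given class, nor whether a bonus can attain it. When the interaction consists of independent rounds, the decision-estimation coefficient answers the first question up to $\log N$ [8, 9]. To our knowledge, no such result exists for a single trajectory, where reaching an informative state may be expensive and the agent cannot be reset.

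In this paper we answer both questions for every finite class $\mathcal M$. Let $R^*(T)$ be its minimax regret. We define UEB (*universal exploration bonus*) and show that, with probability $1-\delta$, its regret is
$$O\big(L\log T\cdot R^*(T)\big),\qquad L\approx\ln(N/\delta)+\ln\ln T .$$
UEB is told neither $R^*$ nor a bound on the bias span. It doubles an exploration budget whenever its planning problem has a small value, and a small value *certifies* that no algorithm can learn within that budget. This yields a characterization of $R^*$ (Thm. 1).

Two ingredients separate UEB from the usual disagreement bonuses. First, the bonus is truncated *separately for each model*. Otherwise the planner counts the same evidence many times, and the characterization fails by a polynomial factor (Prop. 2). Second, the estimated MDP is a *median* of the candidate models. This prevents a model of small weight from distorting a long plan.

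The resulting planning problem is not an ordinary MDP. We show that it can be solved approximately by policies that remember only $\log T$ past states. The corresponding algorithm, AUEB, is within $O(\log^3 n)$ of the minimax regret in quasi-polynomial time, and within $O(T^{\varepsilon}\log^2 n)$ in polynomial time (Thm. 2). Finally, we show that a factor $\log^{3-\varepsilon}n$ is out of reach in quasi-polynomial time, even for deterministic MDPs with bias span zero (Thm. 3). App. A discusses related work and the origin of the tools we use.

## 2 Preliminaries

We consider a standard Borel state space $\mathcal S$ and a finite action space $\mathcal A$. An MDP $M$ is a kernel $p_M(\cdot|s,a)$ over *outcomes* $o=(r,s')\in[0,1]\times\mathcal S$. A *policy* maps histories to distributions over actions, so a learning algorithm is itself a policy.

We are given a class $\mathcal M$ of $N$ MDPs, and we write $p_M(o|s,a)$ for their densities w.r.t. a common dominating kernel. Each $M\in\mathcal M$ has an optimal gain $g_M\in[0,1]$. Thms. 1 and 2 use only the range of $g_M$. They also hold for any other target, such as the span-constrained gain of [2].

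**Learning Problem.** The true MDP $M^*\in\mathcal M$ is unknown, and $g^*:=g_{M^*}$. The regret is $\Delta(T)=\sum_{t=1}^T(g^*-r_t)$. The *minimax regret* $R^*(H)$ is the least integer $R\ge1$ such that, for every initial state, some algorithm satisfies
$$\mathbb P_M\Big(\max_{t\le H}\Delta(t)\ge R\Big)\le\frac14\qquad\text{for all }M\in\mathcal M. \tag{1}$$
The function $R^*$ is nondecreasing and $R^*(H)\le H+1$. High-probability bounds such as those of [1] are bounds on $R^*$. Under the span assumption of [1], bounds in expectation also control $R^*$ (see App. B).

**Proposition 1.** *Suppose that every $M\in\mathcal M$ satisfies the optimality equation $g_M+h_M(s)=\max_a\mathbb E_M[r+h_M(s')|s,a]$ with $sp(h_M)\le c$, where $c\geq1$. If some algorithm has $\mathbb E\,\Delta(H)\le R$ for all models and initial states, with $R\geq0$, then $R^*(H)=O(R+\sqrt{cH}+c)$.*

**Distances.** Let $d(P,Q):=1-\int\sqrt{\mathrm dP\,\mathrm dQ}\in[0,1]$ be the squared Hellinger distance, so that $\sqrt d$ is a metric. For two MDPs, let $d_{M,M'}(s,a):=d(p_M(\cdot|s,a),p_{M'}(\cdot|s,a))$. Along a trajectory of length $\tau$, their *truncated distance* is
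$$D(M,M'):=\min\Big\{1,\ \sum_{t=1}^{\tau}d_{M,M'}(s_t,a_t)\Big\}.$$
The next lemma, proved in App. B, has no dependence on the length of the trajectory.

**Lemma 1.** *Fix an initial state, a policy and a bounded stopping time $\tau$. Let $P$ and $Q$ be the laws of the trajectory in any two MDPs $M$ and $M'$, and let $D=D(M,M')$.*

*(a) For any $[0,1]$-valued function $f$ of the trajectory, $\mathbb E_Qf\le2\,\mathbb E_Pf+36\min\{\mathbb E_PD,\mathbb E_QD\}$.*

*(b) $\mathbb E_P\prod_{t\le\tau}\sqrt{p_{M'}(o_t|s_t,a_t)/p_M(o_t|s_t,a_t)}\le1-\mathbb E_PD/5$.*

## 3 UEB: a universal exploration bonus

### 3.1 The Algorithm

UEB proceeds in episodes (see Fig. 1). An episode starts from the current state and has a *target* $g\le1$, a *budget* $\beta\ge1$ and a *horizon* $H$. It *fails* at the first $t\le H$ at which its *deficit* $\sum_{i\le t}(g-r_i)$ is at least $\beta$. It *succeeds* if it completes $H$ steps without failing. The deficit never exceeds $\beta+1\le2\beta$.

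**Estimated MDP.** Let $\mu$ be a distribution over $\mathcal M$, and fix $(s,a)$. The *radius* of a model $M'$ is the least $\varrho\geq0$ such that
$$\mu\big\{M:\sqrt{d_{M,M'}(s,a)}\le\varrho\big\}>1/2 .$$
At $(s,a)$, the *median MDP* $\widehat M$ uses the kernel of the model of smallest radius in the support of $\mu$. Ties are broken in a fixed order. In general $\widehat M\notin\mathcal M$.

**Exploration bonus.** Write $d_M:=d_{M,\widehat M}$. The bonus at step $t$ of an episode is
$$b_t:=\sum_M\mu(M)\min\Big\{d_M(s_t,a_t),\ \Big(1-\sum_{i<t}d_M(s_i,a_i)\Big)_+\Big\}. \tag{2}$$
Each model rewards the agent for visiting pairs where it disagrees with the estimate, up to a total of one. The bonus depends on the past only through the visit counts of the episode, and $\sum_tb_t=\mathbb E_{M\sim\mu}D(M,\widehat M)$. The planning problem is to maximize
$$F(\pi):=\mathbb E^{\pi}_{\widehat M}\Big[\mathbb 1(\text{success})+\sum_{t\le\tau}b_t\Big], \tag{3}$$
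where $\tau$ is the length of the episode.

For an integer $\kappa\ge1$, a *$\kappa$-planner* either returns a policy with $F(\pi)\ge1/(72\kappa)$ or *declines*. It may decline only if $\max_\pi F(\pi)<1/72$. Backward induction over histories gives a 1-planner, which is the one used by UEB.

> **Input:** confidence $\delta\in\,]0,1[$, class $\mathcal M$, and a $\kappa_k$-planner for each $k\geq0$. Set $\mathcal V=\mathcal M$.
>
> **For** epochs $k=0,1,\dots$, where epoch $k$ consists of the times $2^k\le t<2^{k+1}$, **do**
>
> Set $L_k=\lceil\ln(N(k+3)^3/\delta)\rceil$, $H_k=\lceil2^k/L_k\rceil$, $m_k=2^{20}\kappa_kL_k$ and $\beta=1$. Repeat the following *test* until the epoch ends, interrupting the last episode if needed.
>
> 1. Set $w=4m_k\beta/2^k$, $g=\max_{M\in\mathcal V}g_M-w$ and $\mathcal W=\{M\in\mathcal V:g_M\ge g\}$. Let $\mu$ be uniform on $\mathcal W$.
> 2. Do $m_k$ times:
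>    - (a) Compute $\widehat M$ and call the planner with $(g,\beta,H_k)$ from the current state. If it declines, double $\beta$ and start a new test.
>    - (b) Execute the returned policy for one episode.
>    - (c) Multiply each $\mu(M)$ by $\prod_t\sqrt{p_M(o_t|s_t,a_t)}$ over the episode, and normalize. If all weights vanish, go to step 3.
> 3. *Reject*: remove $\mathcal W$ from $\mathcal V$. If $\mathcal V$ is empty, act arbitrarily from now on.

Figure 1: Shared pseudo-code for UEB ($\kappa_k=1$) and AUEB (Sec. 4).

### 3.2 Optimistic Exploration Bonus

In [1], optimism means that the estimated MDP with bonus has gain at least $g^*$. Here it means that problem (3) has value at least $1/72$.

**Definition 1.** *The* critical budget *$\beta^*(H)$ is the least integer $\beta\ge1$ such that $\max_\pi F(\pi)\ge1/72$ for every initial state, every horizon at most $H$, every target $g$, and every $\mu$ supported on $\{M:g_M\ge g\}$.*

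Raising $\beta$ can only prolong an episode, and it preserves success. So the value of (3) is nondecreasing in $\beta$, and the planner never declines when $\beta\ge\beta^*(H)$. To bound $\beta^*$, we run a minimax algorithm *inside the estimated MDP*.

**Lemma 2.** *For every $H\geq1$, $\beta^*(H)\le R^*(H)$.*

*Proof.* Take $\beta=R^*(H)$, and let $\pi$ satisfy (1) from the given initial state. Let $M$ be in the support of $\mu$. Since $g_M\ge g$, the episode fails in $M$ with probability at most $1/4$. By Lem. 1(a),
$$1-\mathbb P^\pi_{\widehat M}(\text{success})\le\tfrac12+36\,\mathbb E^\pi_{\widehat M}D(M,\widehat M).$$
Averaging over $M\sim\mu$ gives $1/2\le36F(\pi)$. $\square$

We also need the bonus to measure evidence about the *true* MDP. This is the role of the median.

**Lemma 3.** *If $\mu(M^*)>0$, then on every trajectory*
$$D(\widehat M,M^*)\le8\,\mathbb E_{M\sim\mu}D(M,M^*),\qquad\mathbb E_{M\sim\mu}D(M,\widehat M)\le18\,\mathbb E_{M\sim\mu}D(M,M^*).$$

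*Proof.* Fix a step $t$. Let $\varrho$ be the radius of $M^*$ at $(s_t,a_t)$, and let $e_t:=d_{\widehat M,M^*}(s_t,a_t)$. The closed balls of radius $\varrho$ around $M^*$ and $\widehat M$ both have weight above $1/2$. They therefore intersect, so $e_t\le4\varrho^2$.

By minimality of $\varrho$, the models at distance less than $\varrho$ from $M^*$ have weight at most $1/2$. Hence the set $G_t:=\{M:d_{M,M^*}(s_t,a_t)\ge e_t/4\}$ has weight at least $1/2$.

Choose $0\le e'_t\le e_t$ with $\sum_te'_t=D(\widehat M,M^*)\le1$. Then
$$D(M,M^*)\ge\tfrac14\sum_te'_t\,\mathbb 1(M\in G_t),$$
and averaging over $\mu$ proves the first claim. The second follows from $D(M,\widehat M)\le2D(M,M^*)+2D(\widehat M,M^*)$. $\square$

### 3.3 Regret Analysis of UEB

**Theorem 1.** *For any finite class $\mathcal M$, any $M^*\in\mathcal M$ and any initial state, with probability at least $1-\delta$, the algorithm of Fig. 1 satisfies, for all $T\ge1$,*
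$$\Delta(T)\le2^{25}\sum_{0\leq k\le\log_2T}\kappa_kL_k\,\beta^*(H_k). \tag{4}$$
*In particular, with $L:=L_{\lfloor\log_2T\rfloor}$, the regret of UEB is*
$$\Delta(T)=O\Big(L\log(2T)\,R^*\big(\lceil T/L_0\rceil\big)\Big).$$
*Taking $\delta=1/4$, the minimax regret of every finite class satisfies*
$$\beta^*(T)\ \le\ R^*(T)\ \le\ O\Big(L\log(2T)\,\beta^*\big(\lceil T/L_0\rceil\big)\Big). \tag{5}$$
*All constants are universal.*

Thus UEB inherits every worst-case bound that *any* algorithm achieves on the class. For example, if $R^*(H)\le K\sqrt H$ for all $H$, then (4) gives $O(K\sqrt{LT}+KL\log(2T))$.

The result extends to infinite classes that have a finite net. Suppose every model is within total variation $\delta/T$ of a model in the net at all $(s,a)$, with gains differing by at most $1/T$. By coupling, UEB run on the net satisfies the same bound up to time $T$, plus one, with probability $1-2\delta$. For a bounded Lipschitz family with $p$ parameters, $\ln N=O(p\ln(T/\delta))$.

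The factor $\ln N$ in (5) is necessary. Take $m$ states visited cyclically and two actions. In each state one action pays 1 and the other pays 0, and $\mathcal M$ contains all $N=2^m$ such MDPs. Under a uniform prior the first $m$ rewards are fair coins, so $R^*(m)>m/2$. On the other hand, $\beta^*\equiv1$: in each state, either an action pays 1 in the median MDP, or the vote is tied and one step earns a bonus of $1/2$.

The proof of Thm. 1 rests on the following lemma.

**Lemma 4.** *Consider a test of epoch $k$ with $M^*\in\mathcal W$. Conditionally on the past, it ends in a rejection with probability at most $\delta/(k+3)^3$.*

*Proof.* For the analysis, we complete the episode interrupted by the end of the epoch. After $i$ episodes of the test, let $c_i$ be the number of successes, and let
$$Z_i:=\sum_{M\in\mathcal W}\prod_t\sqrt{p_M(o_t|s_t,a_t)/p_{M^*}(o_t|s_t,a_t)},$$
where the product runs over these episodes. Then $Z_0\le N$ and $Z_i\ge1$. The current $\mu$ is proportional to the terms of $Z_i$, and $\mu(M^*)>0$ almost surely.

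Condition on the past at the start of episode $i+1$, whose policy is $\pi$. Let $\xi$ be its success probability in $M^*$, and let $I:=\mathbb E^\pi_{M^*}\mathbb E_{M\sim\mu}D(M,M^*)$. The integrand in (3) lies in $[0,2]$, so Lem. 1(a) and Lem. 3 give
$$\frac1{72\kappa_k}\le F(\pi)\le2(\xi+18I)+72\cdot8I=2\xi+612I .$$
By Lem. 1(b), $\mathbb E[Z_{i+1}/Z_i]\le1-I/5$. By the Cauchy-Schwarz inequality,
$$\mathbb E\Big[\sqrt{Z_{i+1}/Z_i}\;2^{c_i-c_{i+1}}\Big]\le\sqrt{(1-I/5)(1-3\xi/4)}\le e^{-F(\pi)/6120}\le e^{-\eta},$$
where $\eta:=2^{-19}/\kappa_k$.

Hence $\sqrt{Z_i}\,2^{-c_i}e^{\eta i}$, frozen when the test ends, is a nonnegative supermartingale. Each success lasts $H_k\ge2^k/L_k$ steps, so at most $L_k$ successes fit in the epoch. At a rejection, the supermartingale is therefore at least $2^{-L_k}e^{\eta m_k}\ge e^{L_k}$. By Markov's inequality, this has probability at most $\sqrt Ne^{-L_k}\leq\delta/(k+3)^3$. $\square$

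*Proof of Thm. 1.* In epoch $k$, the budget doubles only while $\beta<\beta^*(H_k)\le2^k+1$. It thus doubles at most $k+1$ times, and its final value $\bar\beta_k$ is at most $2\beta^*(H_k)$. At most $k+2$ tests of the epoch have $M^*\in\mathcal W$, since all but the last of them end with a doubling. By Lem. 4, $M^*$ is never rejected, except with probability $\sum_k(k+2)\delta/(k+3)^3\le\delta$. Assume that it is never rejected.

Let $x_k:=\max_{M\in\mathcal V}g_M-g^*\in[0,1]$ at the start of epoch $k$. Let $g_t$ be the target at time $t$, and write
$$g^*-r_t=(g^*-g_t)+(g_t-r_t).$$
Throughout epoch $k$, the first term satisfies
$$g^*-g_t\le4m_k\bar\beta_k/2^k-x_{k+1}.$$

For the second term, a test has at most $m_k$ episodes, so its total deficit never exceeds $2m_k\beta=2^{k-1}w$.

- A rejection lowers $\max_{\mathcal V}g_M$ by more than $w$. The tests that end in a rejection thus have total deficit at most $2^{k-1}x_k$.
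- The other tests have distinct budgets, which are powers of two. Their total deficit is at most $4m_k\bar\beta_k$.

The regret of a complete epoch is therefore at most
$$8m_k\bar\beta_k+2^{k-1}x_k-2^kx_{k+1}.$$
For an incomplete epoch, the same bound holds without the last term. The terms in $x_k$ telescope, so $\Delta(T)\le\frac12+16\sum_{k\le\log_2T}m_k\beta^*(H_k)$. This proves (4). The other claims follow from Lem. 2 and the monotonicity of $\beta^*$. $\square$

## 4 AUEB: an implementable variant

We now assume that $\mathcal M$ is given by explicit tables, with $S$ states and $A$ actions. All rewards and probabilities are multiples of $1/q$. The input size is
$$n:=\max\{2,S,A,q,N,T,1/\delta\}.$$
Arithmetic operations and square roots have unit cost. An exact solution of (3) may have to track exponentially many count vectors, so we construct an approximate planner.

### 4.1 The algorithm

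Number the steps of an episode $0,\dots,H-1$. Let $z_t$ consist of $s_t$ and the reward accumulated in the episode so far. After a failure, $z_t$ is an absorbing state at which every $d_M$ is zero. In $\widehat M$, $(z_t)$ is a controlled Markov chain with $O(SqH)$ states.

Fix $j\ge1$ and let $B:=\lceil H^{1/j}\rceil$. For $0\le i<j$, let $t_i:=B^i\lfloor t/B^i\rfloor$. The *anchors* at time $t$ are
$$\sigma_t:=(z_{t_0},\dots,z_{t_{j-1}}).$$
A *block* is an interval $[u,u+B^i[\,\cap\,[0,H[$, where $0\le i<j$ and $u$ is a multiple of $B^i$. Writing $t$ in base $B$ shows the following.

1. $\sigma_{t+1}$ is determined by $t$, $\sigma_t$ and $z_{t+1}$. So $(\sigma_t)$ is also a controlled Markov chain.
2. If $t$ lies in a block that starts at $u$, then $\sigma_t$ determines $\sigma_u$. We write $\sigma_t\succeq\sigma_u$.
3. The times after $t$ form a disjoint union of at most $(B-1)j$ blocks.

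Let $y(t,\sigma,a)$ range over the *occupancy measures* of the chain $(\sigma_t)$, that is, the nonnegative solutions of its flow equations from the initial state. Write $y(t,\sigma):=\sum_ay(t,\sigma,a)$. The success probability is a linear function $\mathrm{succ}(y)$. The planner solves the linear program
$$
\begin{aligned}
\max_{y,x}\quad&\mathrm{succ}(y)+\sum_M\mu(M)\sum_{t,\sigma,a}x_M(t,\sigma,a)\\
\text{s.t.}\quad&0\le x_M(t,\sigma,a)\le d_M(\sigma,a)\,y(t,\sigma,a),\\
&\sum_{t\in U}\ \sum_{\sigma'\succeq\sigma}\ \sum_ax_M(t,\sigma',a)\le y(\min U,\sigma)\qquad\text{for all }M,\ \text{blocks }U\text{ and }\sigma .
\end{aligned}\tag{6}
$$
Here $d_M(\sigma,a)$ is evaluated at the current state recorded in $\sigma$. The last constraint says that a model pays at most one in any block, conditionally on the anchors at its start. The policy $\pi_y$ plays $a$ with probability $y(t,\sigma_t,a)/y(t,\sigma_t)$.

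Before solving (6), the planner rounds $d_M$ and $\mu$ down to multiples of $1/(300HN)$. It returns $\pi_y$ if the value of (6) is at least $1/144$, and declines otherwise. AUEB (*anchored* UEB) is Fig. 1 with this planner.

### 4.2 Regret Analysis of AUEB

**Theorem 2.** *For any explicitly given class, with probability at least $1-\delta$:*

- *with $j=\lceil\log_2(2H_k)\rceil$ anchors in epoch $k$, AUEB runs in time $n^{O(\log n)}$ and $\Delta(T)=O(\log^3n)\,R^*(T)$;*
- *with a fixed number $j$ of anchors, AUEB runs in time $n^{O(j)}$ and $\Delta(T)=O(jT^{1/j}\log^2n)\,R^*(T)$.*

**Lemma 5.** *The value $\Lambda$ of (6) is at least $\max_\pi F(\pi)$, and an optimal solution satisfies $F(\pi_y)\ge\Lambda/(Bj)$.*

*Proof.* Given any policy $\pi$, let $y(t,\sigma,a):=\mathbb P^\pi_{\widehat M}(\sigma_t=\sigma,a_t=a)$. Let $x_M(t,\sigma,a)$ be the expectation of the increment of $D(M,\widehat M)$ at step $t$, multiplied by the indicator of this event. Each increment is at most $d_M$, and the increments sum to at most one. By properties 1 and 2, $(y,x)$ is feasible, and its value is $F(\pi)$.

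Conversely, let $(y,x)$ be optimal. The policy $\pi_y$ has occupancy measure $y$, so it succeeds with probability $\mathrm{succ}(y)$. Fix $M$. Using independent coins, *mark* step $t$ with probability $x_M/y\le d_M$, evaluated at $(t,\sigma_t,a_t)$. The expected number of marks is $\sum x_M$.

Under $\pi_y$, the anchors form a Markov chain. Given everything up to the start of a block $U$, the expected number of marks in $U$ thus depends only on $\sigma_{\min U}$. By the last constraint in (6), it is at most one. By property 3, at most $(B-1)j$ further marks are expected after the first one. Hence
$$\sum_{t,\sigma,a}x_M(t,\sigma,a)\le\big(1+(B-1)j\big)\,\mathbb P(\text{some step is marked})\le Bj\;\mathbb E^{\pi_y}_{\widehat M}D(M,\widehat M).$$
The last step is a union bound, given the trajectory. Summing with weights $\mu(M)$ concludes the proof. $\square$

*Proof of Thm. 2.* Lem. 5 also applies to the rounded coefficients. Rounding never increases $F$, and it lowers it by at most $1/150$. If the planner declines, then $\max_\pi F(\pi)<1/144+1/150<1/72$. Otherwise $F(\pi_y)\ge1/(144Bj)$. So it is a $2Bj$-planner.

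Program (6) has size $n^{O(j)}$, and it is solved polynomially many times. The claims follow from (4), Lem. 2 and $L_k=O(\log n)$. $\square$

## 5 Lower Bounds

### 5.1 The exponent 3 is optimal

**Theorem 3.** *Fix $\varepsilon\in\,]0,1[$. Suppose that a learner, given $(\mathcal M,T,\delta)$, runs in time $2^{\mathrm{polylog}(n)}$ and, for all large $n$, guarantees*
$$\Delta(T)\le(\log n)^{3-\varepsilon}R^*(T)$$
*with probability $1-\delta$. Then every problem in NP has a randomized quasi-polynomial time algorithm. This holds even if the guarantee is required only for classes of deterministic MDPs with a common transition function and optimal bias span zero.*

We reduce from *group Steiner tree*. The input is a rooted tree with edge lengths, together with sets of vertices called groups. The goal is a shortest subtree that contains the root and meets every group. Halperin and Krauthgamer [10] proved that, for every $\varepsilon'>0$, approximating this problem within $\log^{2-\varepsilon'}\nu$ on inputs of size $\nu$ is NP-hard under randomized quasi-polynomial time reductions. We obtain the third logarithm by making the learner solve the same instance at many time scales.

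*Proof.* **Preprocessing.** Delete the groups that contain the root, and assume that the optimum OPT is positive. Repeat groups so that there are exactly $\nu$ of them, $G_1,\dots,G_\nu$.

Guess $\theta$ with $\theta\le\mathrm{OPT}<2\theta$, among polynomially many powers of two. Replace each length $x$ by $\max\{1,\lceil\nu x/\theta\rceil\}$, drop the edges longer than $3\nu$, and subdivide the others into unit edges. The new tree has a feasible subtree with at most $3\nu$ edges. Hence a walk of $\ell:=6\nu$ steps from the root meets all groups. Conversely, $v$ walks of this length that together meet all groups give a $6v$-approximation. Set
$$\lambda:=\lceil\log\nu\rceil^4,\quad J:=\Big\lfloor\frac{\log\nu}{\log\lambda}\Big\rfloor,\quad\delta:=\frac1{8\nu J},\quad Q:=\frac{2\ell\lambda}{\delta},\quad T:=\ell\lambda^{J+1}.$$

**The class.** We first describe a model $M_0$. A *pass* starts at a home state with an entrance of $\ell$ steps of reward 0. It continues through levels $i=1,\dots,J$. Level $i$ is a corridor of $\ell\lambda^i$ steps, followed by a walk of $\ell$ steps from the root of a copy of the tree. The agent chooses the walk. All steps within the levels pay $1/2$.

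Every state also offers the following actions:

- *home*, which pays 0 and returns to the home state;
- *stay*, which pays $1/2$ and does not move (unavailable moves act in the same way);
- arms $(i,k,u)\in[J]\times[\nu]\times[Q]$, which pay 0 and do not move.

Model $M_{i,k,u}$ differs from $M_0$ in two ways. Arm $(i,k,u)$ pays $1/2+\lambda^{-i}$. Moreover, a step of the level-$i$ walk that ends in $G_k$ pays a *code* in $]0,1/2[$ that identifies the model.

In each model, the largest reward is available in every state. So the optimal bias is constant and $\Delta(t)$ is nondecreasing. With equally spaced codes, $n=\nu^{O(1)}$.

**The minimax regret is small.** Go home and make one pass, using the covering walk at each level. After seeing a code, pull the corresponding arm forever. If the pass ends without a code, stay. In $M_0$ the regret is at most $(\ell+1)/2$. In $M_{i,k,u}$ it is at most
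$$\ell+2+\lambda^{-i}\sum_{i'\le i}(\ell\lambda^{i'}+\ell)<8\ell .$$
Hence $R^*(T)\le8\ell$.

**The learner covers every level on time.** Let $\rho:=(\log n)^{3-\varepsilon}$, so that $8\rho<\lambda$ for large $\nu$. Simulate the learner in $M_0$ from the home state. The event $E:=\{\Delta(T)\le8\rho\ell\}$ has probability at least $1-\delta$. On $E$, the learner completes at most $16\rho$ entrances and pulls fewer than $2\ell\lambda$ arms.

Let $T_0:=0$ and $T_i:=\ell\lambda^{i+1}$ for $i\geq1$. Let $E_{i,k}$ be the event that no level-$i$ walk has met $G_k$ by time $T_i$.

Suppose that $E_{i,k}$ occurs and arm $(i,k,u)$ is not pulled by time $T_i$. With the same random bits, the run in $M_{i,k,u}$ is then identical up to $T_i$. Its regret there is at least $\lambda^{-i}T_i=\ell\lambda>8\rho\ell$. By the guarantee for $M_{i,k,u}$, this has probability at most $\delta$. Averaging over $u$,
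$$\mathbb P_{M_0}(E\cap E_{i,k})\le\delta+2\ell\lambda/Q=2\delta .$$
So, with probability at least $1-\delta-2\nu J\delta\ge5/8$, $E$ occurs and no $E_{i,k}$ does.

**Extracting a solution.** Consider this event. No level-$i$ walk can begin by time $T_{i-1}$, because of the corridor before it. Level $i$ is therefore covered by walks belonging to passes that overlap $]T_{i-1},T_i]$.

Each boundary $T_i$ splits at most one pass, so the numbers of these walks sum to at most $16\rho+J$ over all levels. Some level is thus covered by at most
$$1+16\rho/J=O\big(\log^{2-\varepsilon}\nu\cdot\log\log\nu\big)$$
walks. For large $\nu$, their union is a $\log^{2-\varepsilon/2}\nu$-approximation. $\square$

### 5.2 The truncation must be applied to each model

Span truncation [1, 2] limits the total bonus that a plan can anticipate. The analogue here is to truncate *after* averaging over the models. Let $\beta^{\rm tot}(H)$ be defined as in Def. 1, with $\sum_tb_t$ replaced by $\min\{1,\mathbb E_{M\sim\mu}\sum_td_M(s_t,a_t)\}$. The next result shows that (5) fails for $\beta^{\rm tot}$ by a polynomial factor.

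**Proposition 2.** *For every even $m\ge2$, there is a class of $m^2$ MDPs with optimal bias span zero such that $\beta^{\rm tot}(H)\le2m+2$ for all $H$, while $R^*(m^2/4)>m^2/4$.*

*Proof.* The models form $m$ groups of size $m$. Each model has its own arm, available in every state, which pays 1 in that model and 0 in the others. There are $m$ corridors of length $m$ leaving a home state, and an action that returns home from anywhere. All moves pay 0. At the end of corridor $i$, an action *ask* pays an identifying code in $]0,1[$ if the model is in group $i$, and 0 otherwise. Arms and *ask* leave the state unchanged.

If some model has weight above $1/2$, the median MDP is that model, and pulling its arm succeeds. Otherwise, go to the corridor of the heaviest group and ask $m$ times. Whether the median answer is 0 or a code, models of total weight at least $1/m$ disagree with it. The total bonus thus reaches one within $2m+1$ steps, unless the episode has already succeeded. Hence $\beta^{\rm tot}(H)\le2m+2$.

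Starting from home, $t$ steps with zero reward exclude at most $t$ models through arms and at most $t/m$ groups through corridors. Take $t=m^2/4$ and a uniformly random model. All $t$ rewards are then zero with probability at least $1/2$, so $R^*(t)>t$. $\square$

## 6 Conclusion

We showed that one exploration bonus is near-minimax for every finite class of average reward MDPs, and that its planning problem characterizes the minimax regret up to logarithmic factors. For explicit classes, the best ratio to the minimax regret in quasi-polynomial time is $\log^{3-o(1)}n$, unless NP has randomized quasi-polynomial time algorithms.

The dependence on $\ln N$ limits the scope of these results. For the class of all finite MDPs, $\ln N$ is of order $S^2A$ up to logarithms, and dedicated algorithms [3, 4] have better bounds. The Hölder class of [1] has no finite net and is not covered. We do not know whether a polylogarithmic ratio is possible in polynomial time.

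## A Extended Related Work

**General model classes.** The closest results are those on the decision-estimation coefficient [8, 9, 11]. They concern independent rounds, and their algorithms solve min-max problems over distributions of decisions. Lem. 2 follows their idea of running an algorithm in a reference model. Stopping times are used for this purpose in [11]. A noiseless ancestor of (5) is the relation between membership queries and the extended teaching dimension, which is proved with a majority vote [12].

Without resets, [7] gives regret bounds under an eluder-type condition. The sample complexity bounds of [13] are nearly linear in $N$ and are tight for the worst class. Neither work matches the optimum of each given class.

**Information bonuses.** Such bonuses are used in practice [14]. Hao and Lattimore [15] analyze an additive one, in the posterior mean MDP, for Bayesian finite-horizon regret. The tempered likelihood update in Fig. 1 is classical [16], as is the metric median [17]. Lem. 1 is a truncated variant of known Hellinger chain rules (see [18]).

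**Computation.** Gupta et al. [19] identify a hidden scenario from noiseless observations by moving in a known metric space. They obtain polylogarithmic approximations, and hardness from group Steiner tree. Problem (3) is an instance of submodular planning [20]. Our planner adapts the recursive splitting of [21] and the rounding argument of [22] to controlled stochastic dynamics. These two techniques are combined for dynamic programs in [23].

## B Results of probability theory

**Proof of Lem. 1.** Let $d_t:=d_{M,M'}(s_t,a_t)$ and $Y_t:=\sqrt{p_{M'}(o_t|s_t,a_t)/p_M(o_t|s_t,a_t)}$. Under $P$, given the past and $a_t$, the variable $Y_t$ has mean $1-d_t$ and second moment at most one.

(a) *Cut* the trajectory after $a_t$ and before $o_t$, at the first $t\leq\tau$ with $\sum_{i\le t}d_i>1/2$, if there is one. Let $P^\circ$ and $Q^\circ$ be the laws of the cut trajectory, and let $x:=d(P^\circ,Q^\circ)$.

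Over the outcomes that are kept, define $Y:=\prod_tY_t$, $\Pi:=\prod_t(1-d_t)\ge1/2$ and $\eta:=1/\Pi-1$. Then $0\le\eta\le\min\{1,2D\}$. Moreover,
$$\mathbb E_P[Y/\Pi]=1,\qquad\mathbb E_PY=1-x,\qquad\mathbb E_P(Y-1)^2\le2x .$$
Therefore
$$x=\mathbb E_P[Y\eta]\le\mathbb E_P\eta+\sqrt{2x\,\mathbb E_P\eta}\le2\,\mathbb E_P\eta+x/2 .$$
This gives $x\le8\,\mathbb E_PD$ and, by symmetry, $x\le8\,\mathbb E_QD$.

For any $[0,1]$-valued function $f^\circ$ of the cut trajectory, Minkowski's inequality gives $\sqrt{\mathbb E_Qf^\circ}\le\sqrt{\mathbb E_Pf^\circ}+\sqrt{2x}$. Hence $\mathbb E_Qf^\circ\le2\,\mathbb E_Pf^\circ+4x$. A cut implies $D>1/2$, so under either law its probability is at most $2\,\mathbb ED$.

Let $f^\circ=f$ when there is no cut. Setting $f^\circ=1$ after a cut gives $\mathbb E_Qf\le2\,\mathbb E_Pf+36\,\mathbb E_PD$. Setting $f^\circ=0$ after a cut gives $\mathbb E_Qf\le2\,\mathbb E_Pf+34\,\mathbb E_QD$.

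(b) Now take $Y$ and $\Pi$ over the whole trajectory. If $\Pi=0$, then $Y=0$ almost surely, and we set $Y/\Pi=0$. Then $\mathbb E_P[Y/\Pi]\le1$ and $\mathbb E_PY^2\le1$. By Hölder's inequality,
$$\mathbb E_PY\le\big(\mathbb E_P[Y/\Pi]\big)^{1/2}\big(\mathbb E_PY^2\big)^{1/4}\big(\mathbb E_P\Pi^2\big)^{1/4}\le\big(\mathbb E_P\Pi^2\big)^{1/4}.$$
Since $\Pi^2\le e^{-2D}\le1-4D/5$, the right-hand side is at most $1-\mathbb E_PD/5$. $\square$

**Proof of Prop. 1.** Fix $M$ and normalize $h:=h_M$ to $[0,c]$. Let $\mathbb E_t$ denote the expectation given the past and $a_t$. Define
$$G_t:=g_M+h(s_t)-\mathbb E_t[r_t+h(s_{t+1})]\ge0,\qquad X_t:=\mathbb E_t[r_t+h(s_{t+1})]-r_t-h(s_{t+1}).$$
Then $\Delta(t)=\sum_{i\le t}(G_i+X_i)+h(s_{t+1})-h(s_1)$, so $\mathbb E\sum_{t\le H}G_t\le R+c$.

Since $h(s_t)-\mathbb E_th(s_{t+1})\le1+G_t$, the conditional variance of $h(s_{t+1})$ is at most
$$\mathbb E_t\big[h(s_{t+1})^2\big]-h(s_t)^2+2c(1+G_t).$$
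Summing over $t$ gives
$$\mathbb E\sum_{t\le H}X_t^2\le2H+2c^2+4c(H+R+c)=O\big((R+c)^2+cH\big).$$
Apply Markov's inequality to $\sum_tG_t$ and Kolmogorov's maximal inequality to the martingale $\sum_tX_t$, each at level $1/8$. This gives (1) with a bound of order $R+\sqrt{cH}+c$. $\square$
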